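# Leaf numbers and minimax precision in Markov multistate trials with missing-at-random dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely a mean outcome can be estimated when patients move through a finite or countable state graph as an unknown Markov chain and may leave follow-up. The binary outcome may be resolved at any state. Dropout is monotone and missing at random, and it may depend on the whole observed history. Every possible path is fully observed with probability at least $q$. The graph may contain cycles, the number of visits is unbounded, and states may be arbitrarily rare.

For each fixed $0<q<1$, the minimax squared error from $n$ patients has order

$$\min\left\{1,\ \frac1n+\Big(\frac{L}{n\log(e+n)}\Big)^2\right\},$$

with constants depending only on $q$. Here $L$ is the largest number of leaves of a directed tree grown inside the graph from the initial state. One estimator, which uses neither the graph nor $q$, attains this order. One confidence interval, calibrated with $q$, is honest over all graphs and has the optimal order of expected length on each, at every fixed coverage level above one half. When dropout depends only on the current state, which is no restriction for full-history models, we obtain the rate for all $q$ with universal constants.

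## 1 Introduction

Patients in a trial are usually measured many times before their primary outcome is known. They can leave at any visit, for reasons that depend on what has been measured. Adjustment must then account for histories that may each occur only once in the sample.

The starting point of this paper is a study of the single-visit problem [Source]. It considers $d$ baseline categories, one binary surrogate, and an outcome that arrives with probability at least $q$. Under rare arrival, or at a fixed $q<1/2$, it finds the squared-error order

$$\min\left\{1,\ \frac1{nq}+\Big(\frac{d}{nq\log(e+nq)}\Big)^2\right\}.$$

We ask what replaces $d$ under longitudinal follow-up, and whether the logarithmic gain survives arbitrarily many visits.

We describe follow-up by a Markov chain on a rooted directed graph. This covers stratified survival data, multistate models, and models whose transitions are shared across time. Taking the state to be the whole history gives the unrestricted discrete longitudinal model.

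Theorem 1 shows that, at a fixed floor $0<q<1$ on complete follow-up, the replacement for $d$ is the *maximum leaf number* of the graph. The upper and lower bounds match for each individual graph, provided the outcome may be resolved at any state. The number of visits carries no further cost.

The leaf number can differ greatly from the number of states. Consider a time-homogeneous integer score that starts at zero. If it moves by at most one unit per visit, a root-$n$ rate holds uniformly over all transition probabilities and all dropout mechanisms satisfying the floor. If it may move by two units, no estimator is uniformly consistent.

Theorem 2 gives the dependence on $q$ when dropout depends only on the current state. Theorem 3 gives rates under a tail condition when the leaf number is large or infinite. Theorem 4 shows that honest intervals can adapt to the graph at the cost of a constant factor.

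The estimator reads the records in random order. When the record it is following ends in dropout, it waits for another patient who passed through the same state and continues along that patient's path. Signed weights on the waiting times correct for states with few such patients. The weights are assigned backwards from the last wait, so the number of visits never enters the tuning. The leaf number appears because the states at which paths first enter any given set can all be made leaves of one tree.

Sections 2–4 give related work, the experiment, and the risk comparisons. Sections 5–7 give the estimator, the intervals, and an observational extension. Discussion and open questions follow, and the appendices contain the proofs.

## 2 Related work

For one discrete confounder and fixed positivity, Zeng et al. [2026, Theorems 1–2] bound the plug-in risk by order $n^{-1}+d^2/n^2$. They also prove a minimax lower bound of order $n^{-1}+d^2/(n\log n)^2$ for $d\lesssim n\log n$. Matching estimators are reported by Tan and Syrgkanis [2026, Section 6.2] and in [Source]. The latter also treats rare arrival, near-complete arrival with large alphabets, and honest intervals. These problems correspond to a star graph.

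Our lower bound uses their moment-matching method, which comes from discrete functional estimation [Jiao et al., 2015; Wu and Yang, 2016]. Our weights use the square of the Chebyshev polynomial in [Source], evaluated at a different argument. Lee and Weidner [2026] use one-sided polynomial corrections to bound treatment effects in small cells, and our intervals rest on a similar one-sidedness.

Classical work on multistate and dependently censored data includes Aalen and Johansen [1978] and Robins and Rotnitzky [1992]; see also Maltzahn et al. [2026]. Robins and Ritov [1997] explain why fixed-model asymptotics can mislead when histories are rich.

In policy evaluation, Yin and Wang [2020] and Ren et al. [2021] obtain sharp or nearly horizon-free bounds under a lower bound on visit probabilities. Ma et al. [2021] use Chebyshev corrections in the one-step case. We impose no lower bound on visit probabilities, but we do require a floor on complete follow-up.

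Replacing a censored record by one still at risk goes back to Efron [1967] and to risk-set imputation [Taylor et al., 2002]. Fonteneau et al. [2010] splice observed transitions into artificial trajectories. Our variance bound adapts the two-run collision argument of Benjamini, Schramm and Wilson [2005]. Leaf numbers of directed graphs are studied in combinatorics [Alon et al., 2009]. We know of no earlier result in which they determine a minimax rate.

## 3 Experiment, identification, and risk

Throughout, $n\ge1$, $0<q\le1$, $N=nq$, and $\ell=\log(e+N)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless a subscript shows a dependence.

### 3.1 Paths and records

Let $G$ be a finite or countable directed graph with a root. Loops and cycles are allowed.

**Assumption 1 (Markov paths).** Each state $v$ has an unknown law $K_v$ on its out-neighbours and two terminal symbols $0,1$. A patient starts at the root and moves according to these laws until a terminal symbol is drawn, which happens almost surely. The full path is $\gamma=(v_0,\dots,v_T,Y)$, where $Y$ is the terminal symbol.

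**Assumption 2 (Missing-at-random dropout).** There is an unknown function $\rho$ of the history. Let $U_0,U_1,\dots$ be independent uniform variables, independent of $\gamma$. The patient is *lost at* $v_t$ if $t\le T$ is the first index with $U_t>\rho(v_0,\dots,v_t)$. The observed record is then $(v_0,\dots,v_t)$. If there is no such index, the record is $\gamma$ and is called *complete*.

**Assumption 3 (Follow-up floor).** Every path of positive probability satisfies
$$\prod_{t=0}^T\rho(v_0,\dots,v_t)\ge q .$$

**Definition 1 (Model classes).** The class $\mathcal M(G,q)$ consists of all laws satisfying Assumptions 1–3. Its subclass $\mathcal M^{\rm st}(G,q)$ has *state-dependent dropout*: $\rho(v_0,\dots,v_t)=\rho_{v_t}$.

If $G$ is a tree directed away from its root, the state determines the history and the two classes coincide.

We observe $n$ independent records with common law $P$. Write $p_v$ for the probability that the full path visits $v$. Write $A_v$ for the set of records that contain an observed move out of $v$. A complete record that visits $v$ belongs to $A_v$, so

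$$P(A_v)\ge qp_v. \tag{1}$$

Among records in $A_v$, the first move out of $v$ has law $K_v$. The full-path law is therefore identified.

### 3.2 Leaf number and comparison rate

**Definition 2 (Maximum leaf number).** An *out-tree* is a finite subtree of $G$ that contains the root and whose arcs point away from it. Its leaves are its vertices without children. The maximum leaf number $L=L(G)\in\{1,2,\dots,\infty\}$ is the supremum of the number of leaves over all out-trees.

**Definition 3 (Risks and rate).** The target is $\theta=EY$. Let $\mathfrak R$ and $\mathfrak R^{\rm st}$ be its minimax squared-error risks over $\mathcal M(G,q)$ and $\mathcal M^{\rm st}(G,q)$, allowing randomized estimators that know $G$ and $q$. The comparison rate is

$$r=\min\left\{1,\ \frac1N+(1-q)^2\min\Big\{1,\frac{L}{N\ell}\Big\}^2\right\}.$$

All upper bounds below also hold for $\theta_f=Ef(\gamma)$, where $f$ is any known function of the path with values in $[0,1]$.

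## 4 Point estimation across follow-up graphs

### 4.1 History-dependent dropout

**Theorem 1 (Leaf-number frontier).** For every $G$, $n$ and $q$,
$$cr\le\mathfrak R\le Cq^{-18}r .$$
In particular, for each fixed $0<q<1$,
$$\mathfrak R\asymp_q\min\left\{1,\ \frac1n+\Big(\frac{L}{n\log(e+n)}\Big)^2\right\}.$$
The upper bound is attained by Algorithm 1 with $k=\lceil\log(e+n)/100\rceil$, which uses neither $G$ nor $q$.

The following boundaries are read directly from the second display.

**Proposition 1 (Phase boundaries).** Fix $0<q<1$. Along a sequence of graphs $G_n$, the minimax risk tends to zero exactly when $L(G_n)=o(n\log n)$. It has order $1/n$ exactly when $L(G_n)=O(\sqrt n\log n)$. On a fixed countable graph, it has order $1/n$ if $L<\infty$ and stays bounded away from zero otherwise.

**Table 1: Leaf numbers of common follow-up models**

| Model | $L$ |
|---|---|
| One visit with $d$ cells | $d$ |
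| Survival in $d$ strata, with any number of visits | $d$ |
| $d$ strata and $T$ binary surrogates, with the full history as state | $d\,2^T$ |
| $S\ge2$ states at each of $T$ visits, with unrestricted time-varying transitions | $(S-1)T+1$ |
| $S\ge2$ states, with unrestricted time-homogeneous transitions | $S-1$ |
| Time-homogeneous integer score from $0$, steps of size at most one | $2$ |
| The same score with steps of size at most two | $\infty$ |

In the last row, the even integers form a trunk and the odd integers can be attached as leaves.

### 4.2 State-dependent dropout at every floor

**Theorem 2 (Uniform frontier).** For every $G$, $n$ and $q$,
$$cr\le\mathfrak R^{\rm st}\le Cr .$$
The upper bound is attained by Algorithm 1 with $k=\lceil\ell/100\rceil$.

For full-history models this covers every monotone missing-at-random mechanism satisfying the floor. The constants depend on neither the floor nor the number of visits.

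### 4.3 Tail conditions on rare states

Let $\eta=\min_{t\le T}p_{v_t}$ be the visit probability of the rarest state on the path.

**Theorem 3 (Frontier under a rarity envelope).** Fix $0<q<1$. Let $\Psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\Psi(x)/x$ nonincreasing and $\Psi(1/2)\ge1$. Restrict $\mathcal M(G,q)$ to laws with $\Pr(\eta\le x)\le\Psi(x)$ for all $x>0$. With $x_n=1/\{n\log(e+n)\}$, the minimax risk has order
$$\frac1n+\min\{1,\ Lx_n,\ \Psi(x_n)\}^2,$$
with constants depending only on $q$. The estimator of Theorem 1 attains it.

### 4.4 Treatment effects

**Proposition 2 (Balanced trials).** Suppose a fair coin assigns each patient to one of two arms, and each arm has its own law in $\mathcal M(G,q)$, or each in $\mathcal M^{\rm st}(G,q)$. The minimax risk for the difference of the two mean outcomes satisfies the bounds of Theorem 1 or Theorem 2, respectively. This remains true if the first move is a fully observed baseline covariate with the same law in both arms.

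## 5 A constructive estimator

### 5.1 Waiting-time weights

Let $\mathsf T_j$ be the Chebyshev polynomial of the first kind. For $j\ge1$, put

$$F_j(u)=\frac{1-\mathsf T_j(2u-1)}{2j^2(1-u)},\qquad Q_j(u)=uF_j(u)^2=\sum_{l=1}^{2j-1}c_{jl}u^l .$$

Given an integer $k\ge1$, define for each $i\ge1$

$$k_i=\lceil k/i^2\rceil,\qquad \delta_i=\frac1{4i^2k_i},\qquad w_i(s)=\sum_{l=1}^{2k_i-1}c_{k_il}\,\mathbf 1\{s\le l\delta_i\}.$$

### 5.2 The spliced-record estimator

**Algorithm 1 (Spliced-record estimator).**

1. Draw $M\sim\mathrm{Poisson}(n/2)$. If $M>n$, set $\tilde\theta_f=0$ and go to step 5. Otherwise give the first $M$ records independent uniform time stamps in $[0,1]$.

2. Follow the earliest record. Whenever the current record is lost at a state $v$, move forward in time to the next record in $A_v$. Follow that record from its first visit to $v$. Stop on reaching a terminal symbol. We call this a *run*, and the records it follows its *donors*.

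3. Suppose the run finishes after $m$ losses, with spliced path $\gamma$. Let $s_0,\dots,s_m$ be the successive waits for its donors, and put $i_j=m+1-j$. Set
$$W=\prod_{j=0}^m w_{i_j}(s_j),\qquad Z_f=Wf(\gamma).$$
If the records run out first, set $Z_f=0$.

4. Let $\tilde\theta_f$ be the conditional mean of $Z_f$ over the time stamps.

5. Let $\hat a=n^{-1}\sum f(\gamma)$, summed over the complete records. Let $\hat b$ be $\hat a$ plus the fraction of lost records. Report the projection $\hat\theta_f$ of $\tilde\theta_f$ onto $[\hat a,\hat b]$.

The last wait receives the polynomial of highest degree, and earlier waits receive rapidly decreasing degrees. The size of $W$ is therefore controlled by $k$ alone, however many donors a run needs.

Call a run *prompt* if it finishes with $s_j\le\delta_{i_j}$ for every $j$. A prompt run has $W=1$. Let $\tilde\psi$ be the conditional probability, over the stamps, that the run is not prompt.

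## 6 Honest intervals without knowledge of the graph

The bias of $\tilde\theta_f$ has a known sign, up to the event $M>n$. Thus $\tilde\theta_f$ and $1-\tilde\theta_{1-f}$ estimate a lower and an upper bound for $\theta_f$, and no bound on $L$ is needed for coverage.

Put $g=q^{-9}$ when working on $\mathcal M(G,q)$, and $g=1$ when working on $\mathcal M^{\rm st}(G,q)$.

**Definition 4 (Adaptive interval).** Take $k=\lceil\ell/100\rceil$, and let $C_1$ be the universal constant in Proposition 3. Set

$$\psi^+=\tilde\psi+\sqrt{\frac{5C_1g}{\alpha N}},\qquad \hat\sigma^2=\frac{5C_1g}{\alpha N}\big(1+e^{16k}\sqrt{\psi^+}\big),\qquad \sigma_0^2=\frac5{4\alpha n},$$

$$I=[\tilde\theta_f-\hat\sigma,\ 1-\tilde\theta_{1-f}+\hat\sigma]\cap[\hat a-\sigma_0,\ \hat b+\sigma_0]\cap[0,1].$$

Report $[0,1]$ if $M>n$, and a single point if the intersection is empty.

**Theorem 4 (Adaptive interval frontier).** Fix $0<\alpha<1/2$. For every graph $G$ and every law in the chosen class,
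$$\Pr(\theta_f\in I)\ge1-\alpha,\qquad E\,\mathrm{length}(I)\le C_\alpha\, g\sqrt r .$$
Conversely, every possibly randomized interval for $\theta$ with coverage $1-\alpha$ throughout $\mathcal M^{\rm st}(G,q)$ has maximal expected length at least $c_\alpha\sqrt r$ on that class.

The interval therefore has the optimal order of length on every graph at each fixed $q$. Under state-dependent dropout this holds uniformly in $q$.

## 7 An observational extension through artificial censoring

Suppose one of at least two treatments is given at each visit, with unknown probabilities that may depend on the whole history. Let $\pi$ be a rule that assigns a treatment to each state. Assume the following.

- As long as every treatment has agreed with $\pi$, the moves follow laws $K_v$ as in Assumption 1.
- Along every path of positive probability under $K$, the product of the probabilities of receiving the treatments prescribed by $\pi$ is at least $q$.

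The target is the mean of $Y$ under $K$. Under consistency and sequential exchangeability, this g-formula is the counterfactual mean of the rule [Robins, 1986].

**Theorem 5 (Longitudinal g-formula).** Under these two assumptions, the minimax risk from $n$ independent treatment histories lies between $cr$ and $Cq^{-18}r$. If $G$ is a tree directed away from its root, it has order $r$ with universal constants.

## 8 Discussion and extensions

### 8.1 Branching rather than duration

Many dropout opportunities along one unbranched stretch of follow-up cost no more than a single cell. A patient observed at the end of the stretch can serve as a donor anywhere along it. Difficulty arises when many rare states can be reached without passing through one another, and $L$ is the largest number of such states.

### 8.2 Outcomes measured only at the last visit

The upper bounds apply to every submodel. On a tree, the lower bound uses dropout and outcomes only at the leaves, so it also applies when outcomes are measured at the last visit.

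The same holds for $S\ge4$ states at each of $T$ visits. Reserve one state per visit for a trunk, and two that carry the values $0$ and $1$ to the last visit. The remaining $(S-3)T$ states serve as the leaves in Lemma 8, moving to a carrier instead of ending the path. The rate is again $r$ with $L\asymp ST$.

### 8.3 Computation

One run requires one pass through the randomly ordered records. Replacing step 4 by an average of $R$ runs adds at most $e^{16k}/R$ to the squared error of $\tilde\theta_f$. Hence $R=\lceil n^{5/4}\rceil$ runs preserve the point-estimation rates.

## 9 Limitations and open questions

For history-dependent dropout on graphs other than trees, the dependence on a vanishing floor is not determined. The factor $q^{-18}$ has not been optimized, and we do not know whether it can be removed.

If a general graph permits outcomes only at designated states, $L$ still gives an upper bound, but that bound need not be sharp.

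The tuning constants are conservative. They give $k=1$ at ordinary sample sizes, so the logarithmic gain is established as a rate, not as a numerical improvement. The interval requires a valid floor. The proofs have not been machine-checked.

# Appendices

## A Splicing and graph preliminaries

Appendices A and B use the *Poisson model*, in which $M$ records are available even when $M>n$. The stamped records then form a Poisson process with intensity $(n/2)P\otimes\mathrm{Leb}$.

Extend this process to all positive times, and call the run on the extended process the *ideal run*. Algorithm 1 sees it up to time one. The ideal run has donors $o_0,\dots,o_m$, recruited from sets $A^{(0)},\dots,A^{(m)}$, where $A^{(0)}$ contains all records. Put $t_j=nP(A^{(j)})/2$.

**Lemma 1 (Law of the ideal run).**

(a) Given the donors, the waits $s_j$ are independent and exponential with rates $t_j$.

(b) The spliced path $\gamma$ has the full-path law, and $\Pr(m\ge j\mid\gamma)\le(1-q)^j$. After a loss at $u$, and conditionally on the run so far, the rest of $\gamma$ is a chain started at $u$.

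(c) Under state-dependent dropout and given $\gamma$, losses occur independently at its positions with probabilities $1-\rho_{v_t}$.

*Proof.* By the strong Markov property of the Poisson process, a search for a set $A$ has an exponential wait with rate $nP(A)/2$ and an independent donor with law $P(\cdot\mid A)$. This gives (a).

Membership in $A_v$ is decided by the path and the dropout variables up to and including the first visit to $v$. A donor from $A_v$ can therefore be generated in three steps. Draw its initial part, attach an independent chain started at $v$, and apply the dropout mechanism along the attached chain. The combined path has positive probability. By Assumption 3, the donor is complete with probability at least $q$, whatever chain was attached. The same holds for the first donor.

If the donor is lost, this happens at a stopping time. The unused part of its chain is then a fresh chain started at the loss state, and it can be attached to the next donor. The whole run can thus be generated from one full path, which equals the spliced path. This proves (b).

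Each position of that path receives exactly one unconditioned dropout decision, which gives (c). ∎

**Lemma 2 (Rare states and leaves).** For every $x>0$, $\Pr(\eta\le x)\le Lx$.

*Proof.* We may assume $x<1$, so the root is outside $U=\{v:p_v\le x\}$. Let $F$ be the set of states that are, with positive probability, the first state of $U$ on the path.

Delete all arcs leaving $U$. Every state in $F$ remains reachable from the root and has no outgoing arc. A shortest-path tree in the remaining graph shows that every finite subset of $F$ consists of leaves of one out-tree. Hence $|F|\le L$, and
$$\Pr(\eta\le x)\le\sum_{v\in F}p_v\le Lx .\qquad∎$$

**Lemma 3 (Weights).** We have $|W|\le e^{8k}$. A prompt run has $W=1$, and an ideal run that passes time one has $W=0$. If $s$ is exponential with rate $t$, then

$$0\le1-Ew_i(s)\le b_i(t),\qquad \Pr(s>\delta_i)\le k^4b_i(t),\qquad\text{where } b_i(t)=\min\Big\{1,\frac{4i^4}{kt}\Big\}^2 .$$

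*Proof.* We have $F_j(\cos^2x)=\sin^2(jx)/(j^2\sin^2x)$. Therefore $F_j(1)=1$, and
$$0\le F_j(u)\le\min\{1,\ 1/(j^2(1-u))\}\quad\text{on }[0,1].$$

All zeros of $F_j$ lie in $[0,1]$, so the sum of its absolute coefficients is $|F_j(-1)|$. This equals $1$ for $j=1$. For $j\ge2$ it is at most $(1+6^j)/(4j^2)\le6^{j-1}$. Thus $|w_i|\le36^{k_i-1}$. Since $\sum_i(k_i-1)\le2k$, we get $|W|\le36^{2k}\le e^{8k}$.

For $s\le\delta_i$ we have $w_i(s)=Q_{k_i}(1)=1$. For $s>1/(2i^2)$ we have $w_i(s)=0$. Because $\sum_i1/(2i^2)<1$, a run that passes time one has a zero factor.

Finally, $1-Ew_i(s)=Q_{k_i}(u)$ with $u=e^{-t\delta_i}$. This lies in $[0,1]$, and

$$Q_{k_i}(u)\le\frac{u}{k_i^4(1-u)^2}=\frac1{4k_i^4\sinh^2(t\delta_i/2)}\le\frac1{(k_i^2t\delta_i)^2}\le\Big(\frac{4i^4}{kt}\Big)^2 .$$

The last claim follows from $e^{-x}\le\min\{1,1/x\}^2$ and $1/\delta_i\le4i^2k$. ∎

## B Risk certificates for the spliced-record estimator

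Two quantities control the risk. The first is the bias allowance
$$B=E\sum_{j=0}^m b_{i_j}(t_j).$$

For the second, let $\varphi_v$ be the expected number of losses of the ideal run at $v$. For $p_v>0$ put $\kappa_v=\varphi_v/P(A_v)$, and define

$$\omega(o)=1+\sum_v\kappa_v\mathbf 1\{o\in A_v\},\qquad \Omega=\sum_{j=0}^m\omega(o_j).$$

Summing over the searches of the ideal run gives, for each record $o$,

$$E\,\#\{j:o_j=o\}=P(o)\,\omega(o),\qquad E\sum_js_j\mathbf 1\{o\in A^{(j)}\}=\frac{2\omega(o)}n. \tag{2}$$

### B.1 History-dependent dropout

**Lemma 4 (General allowances).** On $\mathcal M(G,q)$, with $y=8/(kN)$,

$$B\lesssim q^{-9}\Big[\frac1N+(1-q)\,E\min\{1,y/\eta\}^2\Big]\lesssim q^{-9}\Big[\frac1N+\frac{(1-q)L}{kN}\Big],\qquad \|\Omega\|_2\lesssim q^{-3}.$$

*Proof.* 1. The term $j=0$ in $B$ is at most $8(m+1)^4/(kn)$. For $j\ge1$ we have $i_j\le m$, and (1) gives $t_j\ge N\eta/2$. The remaining terms therefore sum to at most $m^9\min\{1,y/\eta\}^2$.

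By Lemma 1(b), $E(m+1)^4\lesssim q^{-4}$ and $E[m^9\mid\gamma]\lesssim(1-q)q^{-9}$. This proves the first bound. The second follows from Lemma 2, because

$$E\min\{1,y/\eta\}^2=\int_0^1\Pr(\eta<y/\sqrt u)\,du\le2Ly. \tag{3}$$

2. Let $H(u,v)$ be the probability that a chain started at $u$ visits $v$, with $H(v,v)=1$. By Lemma 1(b), $\sum_u\varphi_uH(u,v)$ is the expected number of losses after which the rest of $\gamma$ visits $v$. This is at most $E[m\mathbf 1\{v\in\gamma\}]\le p_v/q$. With (1), we obtain

$$\sum_u\varphi_uH(u,v)\,\kappa_v\le q^{-2}\varphi_v. \tag{4}$$

3. Expand $(\omega-1)^5$ and order the five states by their first visits, as in Kac's moment formula. The strong Markov property gives

$$E_P(\omega-1)^5\le5!\sum_{u_1,\dots,u_5}\varphi_{u_1}\prod_{l=2}^5H(u_{l-1},u_l)\,\kappa_{u_l}\le5!\,q^{-8}\sum_v\varphi_v\le5!\,q^{-9}.$$

Here we used (4) four times, and $\sum_v\varphi_v=Em\le1/q$.

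By (2), $E\sum_j\omega(o_j)^4=E_P\omega^5\lesssim q^{-9}$. Hölder's inequality gives $\Omega^2\le(m+1)^{3/2}\big(\sum_j\omega(o_j)^4\big)^{1/2}$. Since $E(m+1)^3\lesssim q^{-3}$, Cauchy–Schwarz yields $E\Omega^2\lesssim q^{-6}$. ∎

### B.2 State-dependent dropout

**Lemma 5 (Uniform allowances).** On $\mathcal M^{\rm st}(G,q)$,
$$B\lesssim\frac1N+\frac{(1-q)L}{kN},\qquad\|\Omega\|_2\lesssim q^{-1}.$$

*Proof.* 1. Discard states and arcs of probability zero, and put $h_v=1-\rho_v$. A state with $h_v>0$ is visited at most once, because repeating a loop through it would violate the floor. Hence $\varphi_v=h_vp_v$.

Let $\beta_v$ be the infimum, over all continuations from $v$, of the product of the retention probabilities strictly after $v$. Any history leading to $v$ can be followed by any continuation. Its retention probability through $v$ is therefore at least $q/\beta_v$. It follows that

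$$P(A_v)\ge qp_v/\beta_v,\qquad\kappa_v\le h_v\beta_v/q. \tag{5}$$

2. A donor recruited at $v$ has reverse index $R+1$, where $R$ is the number of later losses. By Lemma 1(c) and the inequality $1+h/2\le(1-h)^{-1/2}$,

$$E[(R+1)^4\mid\text{loss at }v]\lesssim E[(3/2)^R\mid\text{loss at }v]\le\beta_v^{-1/2}.$$

In the same way, $E(m+1)^4\lesssim q^{-1/2}$. Using $b_i(t)\le4i^4/(kt)$ and (5),

$$B\lesssim\frac1{kN}\Big(1+\sum_vh_v\sqrt{\beta_v}\Big).$$

3. Any finite set of states lies in an out-tree of positive-probability arcs. It is therefore covered by at most $L$ paths from the root. Along one such path $v_0,\dots,v_t$ we have $\beta_{v_s}\le\prod_{s<x\le t}\rho_{v_x}$. Since $h\le2(1-\sqrt{1-h})$, the sum telescopes:

$$\sum_{s\le t}h_{v_s}\sqrt{\beta_{v_s}}\le2\Big(1-\prod_{x\le t}\sqrt{\rho_{v_x}}\Big)\le2(1-q).$$

Thus $\sum_vh_v\sqrt{\beta_v}\le2(1-q)L$, which proves the bound on $B$.

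4. Consider a record $o=(v_0,\dots,v_t)$ lost at $u=v_t$, and put $b=\rho_u\beta_u$. For $s<t$ we have $\beta_{v_s}\le b\prod_{s<x<t}\rho_{v_x}$. The floor gives $q\le b\prod_{x<t}\rho_{v_x}$. By (5),

$$\omega(o)\le\frac bq\Big(\prod_{x<t}\rho_{v_x}+\sum_{s<t}h_{v_s}\prod_{s<x<t}\rho_{v_x}\Big)=\frac bq\le\frac{\beta_u}q .$$

The same calculation with $b=1$ gives $\omega\le1/q$ for complete records. Hence
$$q\Omega\le1+\sum_{\text{losses at }u}\beta_u .$$

Given $\gamma$, the last sum has independent terms in $[0,1]$. Its mean is at most $\sum_sh_{v_s}\prod_{x>s}\rho_{v_x}\le1$, so its second moment is at most $2$. ∎

### B.3 Variance through two runs

**Lemma 6 (Collision bound).** Let $X$ be a bounded function of the run up to time one. Then
$$\mathrm{Var}\big(E[X\mid\text{records}]\big)\le\frac{16}n\,\|X\|_\infty\|X\|_2\|\Omega\|_2 .$$

*Proof.* 1. Give every record two independent stamps, and call the resulting Poisson process $\Xi$. Runs 1 and 2 use the first and second stamps, and they give values $X_1,X_2$. The variance in question is $EX_1X_2-(EX)^2$.

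Let $S$ be the set of triples $(o,x,x')$ such that, at time $x$, run 1 is waiting for a set containing $o$. Waiting intervals are open on the left and closed on the right. The points of $\Xi$ in $S$ are exactly the donors of run 1.

2. Take an independent copy $\Xi^*$ and exchange the two processes inside $S$:
$$\Xi''=\Xi|_S\cup\Xi^*|_{S^c},\qquad\Xi'=\Xi^*|_S\cup\Xi|_{S^c}.$$

The set $S$ is predictable in the first stamp. Both new processes therefore have the original deterministic compensator, and they have no common jump times. By Watanabe's characterization they are independent Poisson processes.

Run 1, together with the second stamps of its donors, is a function of $\Xi''$. Let run $2'$ use the second stamps of $\Xi'$. Its value $X_2'$ is independent of run 1, so the variance equals $E[X_1(X_2-X_2')]$.

3. Runs 2 and $2'$ can first disagree in only two ways. Condition on run 1.

- A donor $o_j$ of run 1 has its second stamp at a time when run $2'$ is waiting for a set containing it. That stamp is uniform and independent of run $2'$. By (2), the probability is at most $2\omega(o_j)/n$.

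- A donor of run $2'$ lies in $S$. The first stamps of these donors are uniform and independent of both runs. By (2), the probability is at most
$$\sum_oP(o)\,\omega(o)\sum_js_j\mathbf 1\{o\in A^{(j)}\}=\frac2n\sum_js_jt_j\bar\omega_j,\qquad\bar\omega_j=E_P[\omega\mid A^{(j)}].$$

Continuing run 1 to an ideal run only increases these sums. The variance is thus at most $2\|X\|_\infty\|X\|_2\|\Gamma\|_2$, where
$$\Gamma=\frac2n\Big(\Omega+\sum_js_jt_j\bar\omega_j\Big).$$

4. Given the donors, the $s_jt_j$ are standard exponential variables, so $\|\sum_js_jt_j\bar\omega_j\|_2\le\sqrt2\,\|\sum_j\bar\omega_j\|_2$.

For nonnegative variables $V_j$ and any filtration, the dual form of Doob's inequality states that $\|\sum_jE[V_j\mid\mathcal F_{j-1}]\|_2\le2\|\sum_jV_j\|_2$. Since $\bar\omega_j$ is the conditional mean of $\omega(o_j)$ given the earlier donors, $\|\sum_j\bar\omega_j\|_2\le2\|\Omega\|_2$. Hence $\|\Gamma\|_2\le8\|\Omega\|_2/n$. ∎

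### B.4 The certificate

**Proposition 3 (Bias and variance certificate).** Let $g=q^{-9}$ on $\mathcal M(G,q)$ and $g=1$ on $\mathcal M^{\rm st}(G,q)$. Put $\psi=E\tilde\psi$. There is a universal $C_1$ such that, in the Poisson model and for every $k\ge1$,

$$E\tilde\theta_f\le\theta_f\le1-E\tilde\theta_{1-f}\le E\tilde\theta_f+B,\qquad\psi\le k^4B,$$

$$\mathrm{Var}\,\tilde\theta_f\le\frac{C_1g}N\big(1+e^{16k}\sqrt\psi\big),\qquad\mathrm{Var}\,\tilde\psi\le\frac{C_1g}N .$$

*Proof.* By Lemma 3, $Z_f$ equals $Wf(\gamma)$ computed from the ideal run. By Lemmas 1(a) and 3, the conditional mean $\bar W=E[W\mid\text{donors}]$ lies in $[0,1]$ and satisfies $E(1-\bar W)\le B$.

Now $E\tilde\theta_f=E\bar Wf(\gamma)$, while $Ef(\gamma)=\theta_f$ by Lemma 1(b). This gives the first chain of inequalities. A union bound and Lemma 3 give $\psi\le k^4B$.

Lemmas 4 and 5 give $\|\Omega\|_2/n\lesssim g/N$. Split $Z_f$ into its parts on the prompt event and on its complement. The first part is bounded by one. The second has supremum norm at most $e^{8k}$ and $L^2$ norm at most $e^{8k}\sqrt\psi$. Apply Lemma 6 to both parts, and to the indicator that the run is not prompt. ∎

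## C Lower bounds on every graph

**Lemma 7 (Signed moment matching).** For every integer $D\ge1$ there is a random pair $(z,\varepsilon)\in[1,36D^2]\times\{-1,1\}$ with
$$Ez^2\le48,\qquad E\varepsilon\ge\tfrac1{48},\qquad E[\varepsilon z^i]=0\quad(1\le i\le D).$$

*Proof.* Suppose a polynomial $p$ of degree below $D$ satisfied $|1-zp(z)|\le z^2/48$ on $[1,36D^2]$. Put $u(z)=\{p(z)-p(1)\}/(z-1)$. On $[2,36D^2]$,
$$|u(z)+1/z|\le\frac{z+1}{48(z-1)}\le\frac1{16}.$$
Hence $|u|\le1$ there, and $u(4)-u(2)\ge1/8$. Markov's polynomial inequality gives $|u'|\le2D^2/(36D^2-2)<1/16$, a contradiction.

The uniform distance from $z^{-2}$ to the span of $z^{i-2}$, $1\le i\le D$, is therefore at least $1/48$. The Hahn–Banach and Riesz theorems give a signed measure $\nu_0$ of total variation one that annihilates this span and has $\int z^{-2}d\nu_0\ge1/48$.

Put $\nu=z^{-2}\nu_0$. Its total variation lies in $[1/48,1]$. Draw $z$ from the normalized measure $|\nu|$, and let $\varepsilon$ be the sign of $\nu$ at $z$. ∎

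**Lemma 8 (Leaf priors).** Let $q<1$, and let $J$ be an integer with $1\le J\le\min\{L-1,N\ell\}$. There are priors $\Pi_+,\Pi_-$ on $\mathcal M^{\rm st}(G,q)$ whose $n$-record mixtures are within total variation $5/N$.

With $\Pi_\pm$-probability at least $1-C/\{J(1-q)^2\}$, the following hold:

$$\pm\Big(\theta-\frac12\Big)\ge\frac{c(1-q)J}{N\ell},\qquad\eta\ge\frac c{n\ell}\ \text{ a.s.},\qquad\Pr\Big(\eta\le\frac12\Big)\le\frac J{N\ell}. \tag{6}$$

*Proof.* 1. *Construction.* Put
$$D=\lceil3\ell\rceil,\qquad\lambda=\frac1{576D},\qquad a=\frac{\lambda(1-q)}q.$$
Draw $J$ independent pairs $(z_j,\varepsilon_j)$ from Lemma 7. Set $\Sigma=2n+\sum_j(\lambda z_j+a)$.

Take an out-tree with leaves $0,1,\dots,J$. Paths follow this tree, and dropout and outcomes occur only at its leaves. Any distribution on the leaves can be produced by suitable transition probabilities.

- Leaf $0$ has probability $2n/\Sigma$, no dropout, and a fair outcome.
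- Leaf $j\ge1$ has probability $(\lambda z_j+a)/\Sigma$ and retention probability $\lambda z_j/(\lambda z_j+a)\ge q$. Its outcome is $(1\pm\varepsilon_j)/2$ under $\Pi_\pm$.

2. *Indistinguishability.* First observe a $\mathrm{Poisson}(\Sigma)$ number of records. The data at different leaves are then independent under each mixture. Leaf $0$ and the counts of lost records have the same laws under both priors.

The remaining data at leaf $j$ are a $\mathrm{Poisson}(\lambda z_j)$ count and, if it is positive, the outcome. Their total variation distance is

$$\sum_{i\ge1}\Big|E\Big[\varepsilon e^{-\lambda z}\frac{(\lambda z)^i}{i!}\Big]\Big|\le\sum_{s>D}\frac{(D/8)^s}{s!}\le\sum_{s>D}(e/8)^s\le e^{-D}.$$

The first inequality comes from expanding the exponential, cancelling the powers $1,\dots,D$, and using $\lambda z\le D/16$. Over all leaves the distance is at most $Je^{-D}\le1/N$.

Since $\Sigma\ge2n$, there are at least $n$ records except with probability $2/n$. Ordering them at random and keeping the first $n$ gives the bound $1/N+4/n\le5/N$.

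3. *Separation.* Since $Ez\le7$, we have $\sum_jz_j\le8J$ except with probability $48/J$. On this event $\sum_j(\lambda z_j+a)\le8J\lambda/q$, so $\Sigma\le3n$. The last two claims in (6) follow, because $\eta$ is the probability of the leaf reached.

Moreover,
$$\pm\Big(\theta-\frac12\Big)=\frac1{2\Sigma}\sum_j(\lambda z_j+a)\varepsilon_j .$$
The sum has mean at least $Ja/48$ and variance at most $48J\lambda^2/q^2$. By Chebyshev's inequality, it is at least $Ja/96$ except with probability $C/\{J(1-q)^2\}$. Since $a/n\asymp(1-q)/(N\ell)$, the first claim follows. ∎

**Lemma 9 (Separation at the comparison rate).** For every $0<\xi<1/4$ there is $c_\xi>0$ with the following property. For all $G,n,q$ there are priors $\Pi_\pm$ on $\mathcal M^{\rm st}(G,q)$ whose mixtures are within total variation $\xi$, and
$$\Pi_\pm\{\pm(\theta-\tfrac12)\ge c_\xi\sqrt r\}\ge1-\xi .$$

*Proof.* Put $x=(1-q)\min\{1,L/(N\ell)\}$, and let $C_\xi$ be large.

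Suppose first that $x\ge C_\xi/\sqrt N$. Then $N\ge C_\xi^2$ and $L\ge2$. Take $J=\min\{L-1,\lfloor N\ell\rfloor\}$, so that $J\ge\frac12\min\{L,N\ell\}$. We obtain $J(1-q)^2\ge Nx^2/2\ge C_\xi^2/2$. Lemma 8 gives the claim, because $x\gtrsim\sqrt r$ in this case.

Otherwise $r\le(1+C_\xi^2)\min\{1,1/N\}$. Use a deterministic sequence of states, with retention probability $q$ at the last one. Let $Y$ have mean $\frac12\pm\Delta$, where $\Delta=\frac\xi4\min\{1,N^{-1/2}\}$. The Kullback–Leibler divergence between the two samples is at most $22N\Delta^2$. Pinsker's inequality bounds their total variation by $\xi$. ∎

## D Proofs of the main results

**Proof of Theorems 1 and 2.**

1. *Lower bounds.* Apply Lemma 9 with $\xi=1/6$. For any estimator, test the two priors by comparing it with $1/2$. The two error probabilities sum to at least $1-\xi$. After removing the exceptional prior events, the sum is at least $1-3\xi=1/2$. Each remaining error costs at least $c_\xi^2r$. Hence $\mathfrak R\ge\mathfrak R^{\rm st}\ge c_\xi^2r/4$.

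2. *The Poisson model.* Since $\hat\theta_f\in[0,1]$, we may assume $N\ge1$. For $k=\lceil\ell/100\rceil$ we have $k^2e^{16k}\lesssim N^{1/4}$. Proposition 3 and the inequality $xy\le x^4+y^{4/3}$ give

$$E(\tilde\theta_f-\theta_f)^2\lesssim B^2+\frac gN+gN^{-3/4}\sqrt B\lesssim B^2+\frac{g^2}N. \tag{7}$$

For $k=\lceil\log(e+n)/100\rceil$, the third term gains a factor $q^{-1/4}$. With $g=q^{-9}$ we still have $(gq^{-1/4})^{4/3}\le g^2$, so the final bound in (7) is unchanged.

In both cases $k\ge\ell/100$. Lemmas 4 and 5 then bound (7) by
$$Cg^2\Big[\frac1N+\Big(\frac{(1-q)L}{N\ell}\Big)^2\Big].$$

3. *The fixed sample.* The event $M>n$ adds at most $\Pr(M>n)\le2/n$ to the squared error.

We have $E\hat a\le\theta_f\le E\hat b\le E\hat a+1-q$. Put $\zeta=|\hat a-E\hat a|+|\hat b-E\hat b|$, so that $E\zeta^2\le1/n$. The projection in step 5 satisfies
$$|\hat\theta_f-\theta_f|\le\min\{|\tilde\theta_f-\theta_f|,\ 1-q\}+\zeta .$$
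The risk is therefore at most $Cg^2r$. ∎

**Proof of Theorem 3.** For the upper bound, the integral in (3) is at most $2\Psi(y)\le C_q\Psi(x_n)$. It is also at most one, and at most $2Ly$. Insert these bounds into Lemma 4 and (7), and apply step 3 above.

For the lower bound, the two-point family in Lemma 9 has $\eta=1$. It satisfies the envelope and gives the term $1/n$.

For the other term, put $J=\lfloor c_q\min\{L,\ 1/x_n,\ \Psi(x_n)/x_n\}\rfloor$ with $c_q$ small. If $J$ is below a constant depending on $q$, that term is $O_q(n^{-2})$ and there is nothing to prove. Otherwise $n$ is large, and Lemma 8 applies.

We check that every law satisfying (6) obeys the envelope. We may take $c\le1$ in (6).

- For $x<cx_n$, $\Pr(\eta\le x)=0$.
- For $cx_n\le x\le1/2$, it is at most $J/(N\ell)\le c\Psi(x_n)\le\Psi(x)$, provided $c_q$ is small enough.
- For $x>1/2$, $\Psi(x)\ge1$.

Condition both priors on (6), which changes each mixture by $O_q(1/J)$ in total variation. The testing argument in step 1 gives a lower bound of order $(Jx_n)^2$, with a constant depending on $q$. ∎

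**Proof of Proposition 2.** Join a new root to two copies of $G$, and let the first move record the arm $A\in\{0,1\}$. The new graph has leaf number $2L$. With $f=\{1+(2A-1)Y\}/2$, the treatment effect is $4\theta_f-2$. This gives the upper bounds.

For the lower bounds, turn a one-arm sample into a trial by tossing fair coins. Keep each treated record, and replace each control record by a fixed complete record with outcome $0$. The treatment effect is then $\theta$.

For a common baseline law, let each control record keep its first move and then end with outcome $0$. That move is always observed under the leaf priors, and the two-point family can start with a fixed move. ∎

**Proof of Theorem 4.**

1. *Coverage.* Since $I=[0,1]$ when $M>n$, we may compute the first interval in the Poisson model. Let $V(\psi)$ be the variance bound for $\tilde\theta_f$ in Proposition 3. By Chebyshev's inequality, each of the following five events has probability at most $\alpha/5$:

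- $\psi>\psi^+$;
- $\tilde\theta_f$ exceeds its mean by more than $\{5V(\psi)/\alpha\}^{1/2}$;
- $\tilde\theta_{1-f}$ does the same;
- $\hat a>E\hat a+\sigma_0$;
- $\hat b<E\hat b-\sigma_0$.

Outside these events, Proposition 3 gives $\theta_f\in I$.

2. *Length.* We may assume $N\ge1$. Jensen's inequality gives $E\sqrt{\psi^+}\lesssim_\alpha\sqrt\psi+(g/N)^{1/4}$. The calculation in (7) then gives $E\hat\sigma^2\lesssim_\alpha B^2+g^2/N$.

The means of $\tilde\theta_f$ and $1-\tilde\theta_{1-f}$ differ by at most $B$, and their variances obey (7). The first interval therefore has expected length at most $C_\alpha(B+g/\sqrt N)$. The second has expected length at most $1-q+2\sigma_0$. The event $M>n$ contributes at most $2/n$. Lemmas 4 and 5 give the bound $C_\alpha g\sqrt r$.

3. *Converse.* Apply Lemma 9 with $\xi=(1-2\alpha)/6$, and put $\Delta=c_\xi\sqrt r$. Under the mixture $\Pi_+$, an honest interval meets $[\frac12+\Delta,1]$ with probability at least $1-\alpha-\xi$. By the total variation bound, it meets $[0,\frac12-\Delta]$ with probability at least $1-\alpha-2\xi$. It therefore has length at least $2\Delta$ with probability at least $(1-2\alpha)/2$. ∎

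**Proof of Theorem 5.** Cut each history at its first departure from $\pi$. The resulting records follow a law in $\mathcal M(G,q)$ with the same target, so Theorems 1 and 2 give the upper bounds.

Conversely, start from any law in $\mathcal M(G,q)$. Replace each loss by a fixed treatment different from the prescribed one, followed by termination with outcome $0$. This gives an observational law with the same target. Its histories are functions of the original records, so the lower bound transfers. ∎

## References

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scandinavian Journal of Statistics*.

Alon, N., Fomin, F. V., Gutin, G., Krivelevich, M. and Saurabh, S. (2009). Spanning directed trees with many leaves. *SIAM Journal on Discrete Mathematics*.

Benjamini, I., Schramm, O. and Wilson, D. B. (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*.

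Efron, B. (1967). The two sample problem with censored data. *Fifth Berkeley Symposium*.

Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*.

Lee, S. and Weidner, M. (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Maltzahn, N. N., Lukáts, G. D. and Røysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.

Ren, T., Li, J., Dai, B., Du, S. S. and Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.

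Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*.

[Source] Manuscript on treatment-effect precision in balanced randomized trials with selectively observed binary outcomes, a binary surrogate, and a finite baseline alphabet. The available copy omits its title and authors.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Taylor, J. M. G., Murray, S. and Hsu, C.-H. (2002). Survival estimation and testing via multiple imputation. *Statistics & Probability Letters*.

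Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
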